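# Strong convergence theorems for possibly inconsistent split common null point problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We remove the solvability assumption from the viscosity theorem of Suantai et al. for the split common null point problem between a Hilbert space and a smooth, strictly convex and reflexive Banach space $F$. Under explicit conditions on the parameters, the iteration is bounded exactly when a relaxed problem is solvable, and it then converges strongly to the viscosity solution of that problem. We also determine which step sizes $\lambda_n$ give this convergence for all solvable relaxed problems. For relaxation parameters bounded away from $0$ and $1$, the range $0<a\le\lambda_n\|T\|^2\le b$ works if and only if the duality mapping of $F$ is $(2/b)$-Lipschitz. For constant relaxation, regular weights $\alpha_n$, regular steps $\lambda_n\downarrow0$ and uniformly smooth $F$, the condition $\alpha_n\ll\lambda_n\ll\alpha_n/\rho_F(\sqrt{\alpha_n})$ is necessary and sufficient over the range spaces whose modulus of smoothness is $O(\rho_F)$. For $F=L^q$ with $1<q<2$ and $\dim F\ge2$, it is already necessary in $F$ itself.

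**2020 MSC:** 47H05; 47J25; 46B20.

**Keywords:** split common null point problem; inconsistent problem; viscosity approximation; metric resolvent; modulus of smoothness.

## 1. Introduction

Let $H$ be a real Hilbert space, $F$ a smooth, strictly convex and reflexive real Banach space with duality mapping $J_F$, and $T:H\to F$ a nonzero bounded linear operator with adjoint $T^*$. Given maximal monotone operators $A:H\to2^H$ and $B:F\to2^{F^*}$, the split common null point problem asks for a point of
$$\Omega=A^{-1}0\cap T^{-1}(B^{-1}0).\tag{1.1}$$
Byrne et al. [8] studied it in Hilbert spaces. When $A$ and $B$ are normal cones it becomes the split feasibility problem, for which Byrne [7] designed the CQ algorithm.

In 1967, Halpern [13] obtained strong convergence to fixed points by averaging each iterate with an anchor. In 2000, Moudafi [15] replaced the anchor by a contraction. In 2016, Alofi et al. [1] applied Halpern's method to (1.1), using the resolvent $J_\lambda$ of $A$ and the metric resolvent $Q_\mu$ of $B$. In 2017, Suantai et al. [20] proved the following viscosity version.

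**Theorem 1.1** ([20, Theorem 3.1]). *Assume that $F$ is uniformly convex and smooth, $\Omega\ne\varnothing$, and $f:H\to H$ is a contraction. Let*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nJ_{\lambda_n}\big(I-\lambda_nT^*J_F(I-Q_{\mu_n})T\big)x_n,\tag{1.2}$$
*where $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum one, $\mu_n\ge k>0$, and*
$$0<a\le\lambda_n\|T\|^2\le b,\qquad 0<c\le\gamma_n\le d<1,\tag{1.3}$$
$$\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty.\tag{1.4}$$
*If $b<2$, then $x_n\to z_0$, where $z_0=P_\Omega f(z_0)$.*

Later work added inertia and self-adaptive steps (Tang [23], Promkam et al. [18]) and allowed Banach spaces as domains ([18], Nakajo [16]). Recently, Sulaver [21] found sharp conditions for vanishing resolvent parameters in related Hilbert space iterations. These results concern solvable problems. To our knowledge, none of them describes (1.2) when $\Omega=\varnothing$, although a small perturbation of the data can empty $\Omega$.

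For $\mu>0$ we consider the *relaxed problem* of finding a point of
$$\Omega_\mu=(A+G_\mu)^{-1}0,\qquad G_\mu=T^*J_F(I-Q_\mu)T.\tag{1.5}$$
We shall see that $\Omega_\mu=\Omega$ whenever $\Omega\neq\varnothing$. For split feasibility, $\Omega_\mu$ is the set of least-distance solutions. In Hilbert spaces, (1.5) is the partial Yosida approximation of Combettes [10, Section 8.4.2].

Two classical theories bear on (1.5). If $J_F$ is Lipschitz, then $G_\mu$ is inverse strongly monotone, and anchored forward-backward methods such as that of Takahashi, Takahashi and Toyoda [22] apply. For general $F$ there is the iterative regularization of Bruck [6] and of Bakushinskii and Polyak [3]. In our notation it uses slowly varying parameters and steps as small as $\lambda_n=o(\sqrt{\alpha_n})$; see Chen [9] for recent rates in the Lipschitz case.

In this paper, we prove one convergence theorem (Theorem 3.1) which contains Theorem 1.1 and also covers inconsistent problems, in both classical regimes and between them. We then show that its step sizes are optimal in two senses.

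* Under (1.3) and (1.4), with $\mu_n=\mu$, convergence for all solvable relaxed problems holds exactly when $J_F$ is $(2/b)$-Lipschitz. Thus the whole range $b<2$ survives only in Hilbert spaces (Theorem 3.4).
* For constant $\gamma_n$, regular $\alpha_n$, regular $\lambda_n\downarrow0$ and uniformly smooth $F$, the exact condition is $\alpha_n=o(\lambda_n)$ together with $\lambda_n\rho_F(\sqrt{\alpha_n})=o(\alpha_n)$. Necessity refers to the class of spaces with modulus $O(\rho_F)$, or to $F$ alone when $F=L^q$, $1<q<2$ (Theorem 3.5).

## 2. Preliminaries and lemmas

Throughout, $H,F,A,B,T$ are as in the first paragraph of Section 1, and $f:H\to H$ is a contraction with constant $\alpha\in[0,1)$. We write $J=J_F$, $\rightharpoonup$ for weak convergence, and $P_C$ and $N_C$ for the metric projection and the normal cone. The mapping $J$ is a homogeneous bijection and is the Gâteaux derivative of $\frac12\|\cdot\|^2$.

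We have $J_\lambda=(I+\lambda A)^{-1}$, and $Q_\mu y$ is the unique point satisfying $\mu^{-1}J(y-Q_\mu y)\in BQ_\mu y$; see [19]. Put $W_\mu=(I-Q_\mu)T$, so that $G_\mu=T^*JW_\mu$.

For $x,y\in F$ put
$$V(x,y)=\tfrac12\|x\|^2-\tfrac12\|y\|^2-\langle x-y,Jy\rangle\ge0,$$
$$D(x,y)=\langle x-y,Jx-Jy\rangle=V(x,y)+V(y,x).$$
Then $D$ is a sum of three nonnegative terms:
$$D(x,y)=(\|x\|-\|y\|)^2+(\|x\|\|y\|-\langle x,Jy\rangle)+(\|x\|\|y\|-\langle y,Jx\rangle).\tag{2.1}$$

The modulus of smoothness of $F$ is
$$\rho_F(s)=\sup\{\tfrac12(\|x+sy\|+\|x-sy\|)-1:\|x\|=\|y\|=1\}.$$
Whenever it is used, the space is assumed to have dimension at least two. The quotient $\rho_F(s)/s$ is nondecreasing and at most $1$, and $F$ is uniformly smooth if it tends to $0$ as $s\to0$. By Figiel [11] (see also [14, Section 1.e]), there is an absolute constant $C_0$ such that
$$\rho_F(s)/s^2\le C_0\,\rho_F(h)/h^2\qquad(0<h\le s).\tag{2.2}$$
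Since $\rho_F(2)\ge1$, it follows that
$$h^2\le4C_0\rho_F(h)\qquad(0<h\le2).\tag{2.3}$$
For $L^q$ one has $\rho(s)\le s^q/q$ if $1<q\le2$, and $\rho(s)=O(s^2)$ if $2\le q<\infty$; see [14].

We also define
$$L_F=\sup_{x\ne y}\frac{D(x,y)}{\|x-y\|^2}\in[1,\infty],$$
$$\omega_F(t)=\sup\{t\|Jx-Jy\|^2-2D(x,y):x\in F,\ \|y\|=1\}\qquad(0<t<2).$$
The function $\omega_F$ measures the failure of inverse strong monotonicity of $J$ by an additive error. Nesterov [17] treats Hölder gradients in a similar spirit.

**Lemma 2.1** ([5, 19]). *Let $M$ and $M'$ be maximal monotone operators on $H$.*

1. *A monotone, norm-to-weak continuous mapping $H\to H$ is maximal monotone.*
2. *If $\operatorname{dom}M\cap\operatorname{int}\operatorname{dom}M'\ne\varnothing$, then $M+M'$ is maximal monotone.*
3. *The set $M^{-1}0$ is closed and convex. It is nonempty if $\operatorname{dom}M$ is bounded.*
4. *If $M^{-1}0\neq\varnothing$ and $u\in H$, then $(I+rM)^{-1}u\to P_{M^{-1}0}u$ as $r\to\infty$.*

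**Lemma 2.2** ([24]). *Let $s_n\ge0$ and $s_{n+1}\le(1-\delta_n)s_n+\delta_n\ell_n$, where $\delta_n\in[0,1]$, $\sum\delta_n=\infty$ and $\limsup\ell_n\le0$. Then $s_n\to0$.*

The next lemma is standard, and we include its short proof.

**Lemma 2.3.**

1. *If $D(w_n,v)\to0$, then $\|w_n\|\to\|v\|$, $w_n\rightharpoonup v$ and $Jw_n\rightharpoonup Jv$.*
2. *Let $M$ be maximal monotone on a reflexive space, $y_n^*\in My_n$ and $y^*\in My$. If $y_n\rightharpoonup\bar y$, $y_n^*\rightharpoonup y^*$ and $\langle y_n-y,y_n^*-y^*\rangle\to0$, then $y^*\in M\bar y$.*

*Proof.* (1) By (2.1), $\|w_n\|\to\|v\|$, and both $\langle w_n,Jv\rangle$ and $\langle v,Jw_n\rangle$ tend to $\|v\|^2$. A weak cluster point $w$ of $\{w_n\}$ thus satisfies $\|w\|\le\|v\|$ and $\langle w,Jv\rangle=\|v\|^2$. Hence $Jw=Jv$ and $w=v$. In the same way, every weak cluster point of $\{Jw_n\}$ equals $Jv$.

(2) The hypotheses give $\langle y_n,y_n^*\rangle\to\langle\bar y,y^*\rangle$. For $u^*\in Mu$ we may therefore pass to the limit in $\langle y_n-u,y_n^*-u^*\rangle\ge0$. Maximality gives the claim. □

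**Lemma 2.4.** *Let $0<t<2$.*

1. *We have $0\le\omega_F(t)\le8t/(2-t)$, and for all $x,y\in F$,*
$$t\|Jx-Jy\|^2\le2D(x,y)+\|y\|^2\omega_F(t).$$
2. *$L_F$ is the Lipschitz constant of $J$. If $tL_F\le2$, then $\omega_F(t)=0$.*
3. *If $t\le\frac14$, $h>0$ and $16C_0t\rho_F(h)\le h^2$, then $\omega_F(t)\le16t\rho_F(h)^2/h^2$.*

*Proof.* (1) Taking $x=y$ gives $\omega_F\ge0$. By (2.1),
$$\omega_F(t)\le\sup_{r\in\mathbb R}\,[t(r+1)^2-2(r-1)^2]=8t/(2-t).$$
The last inequality of (1) follows by homogeneity if $y\neq0$, and from $t<2$ if $y=0$.

For (2) and (3), put $\Delta=\|Jx-Jy\|$ and choose a unit vector $e$ with $\langle e,Jx-Jy\rangle=\Delta$. Expanding $V(y+se,x)\ge0$ gives
$$V(y,x)\ge s\Delta-V(y+se,y)\qquad(s\ge0).\tag{2.4}$$

(2) Clearly $L_F$ is at most the Lipschitz constant of $J$. Let $L_F<\infty$. Integration along a segment gives
$$V(y+u,y)\le\tfrac12L_F\|u\|^2\qquad(u\in F).\tag{2.5}$$
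With $s=\Delta/L_F$, (2.4) yields $V(y,x)\ge\Delta^2/(2L_F)$. Interchanging $x$ and $y$ and adding, we get $D(x,y)\ge\Delta^2/L_F$. Both assertions follow.

(3) Let $\|y\|=1$. Since $|\|y\pm se\|-1|\le s$,
$$V(y+se,y)\le V(y+se,y)+V(y-se,y)\le s^2+2\rho_F(s).$$
Taking $s=t\Delta$ in (2.4), we obtain
$$t\,(t\Delta^2-2D(x,y))\le2tV(y+se,y)-s^2\le4t\rho_F(s)-s^2/2.$$
By (2.2) and the monotonicity of $\rho_F(s)/s$, we have $\rho_F(s)\le\rho_F(h)(s/h+C_0s^2/h^2)$. So the last expression is at most $4t\rho_F(h)s/h-s^2/4\le16t^2\rho_F(h)^2/h^2$. □

**Lemma 2.5.** *Let $\mu>0$.*

1. *If $y^*\in By$, then $\|W_\mu x\|\le2(\|Tx-y\|+\mu\|y^*\|)$ for all $x\in H$.*
2. *The operator $A+G_\mu$ is maximal monotone. If $x^*\in(A+G_\mu)x$ and $p^*\in(A+G_\mu)p$, then $\langle x-p,x^*-p^*\rangle\ge D(W_\mu x,W_\mu p)$.*
3. *We have $\Omega\subset\Omega_\mu$. If $\Omega_\mu\neq\varnothing$, then $W_\mu$ takes a single value $v$ on $\Omega_\mu$, called the gap vector. Moreover, $v=0$ if and only if $\Omega\ne\varnothing$, and then $\Omega_\mu=\Omega$.*

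*Proof.* (1) Put $w=W_\mu x$, $r=\|Tx-y\|$ and $r'=\mu\|y^*\|$. Monotonicity of $B$ gives $\langle Tx-w-y,Jw-\mu y^*\rangle\ge0$. Hence $\|w\|^2\le(r+r')\|w\|+rr'$, which implies (1).

(2) Monotonicity of $B$ gives
$$\langle x-p,G_\mu x-G_\mu p\rangle\ge D(W_\mu x,W_\mu p)\ge0.$$
With (1) and Lemma 2.3(1), this shows that $G_\mu$ is norm-to-weak continuous. Now use Lemma 2.1(1), (2) and the monotonicity of $A$.

(3) A point $x$ lies in $\Omega$ exactly when $x\in\Omega_\mu$ and $W_\mu x=0$. For $x,p\in\Omega_\mu$, part (2) gives $D(W_\mu x,W_\mu p)=0$, so $W_\mu x=W_\mu p$ by Lemma 2.3(1). □

Let $\{\alpha_n\}\subset(0,1)$ satisfy (1.4). We call a positive sequence $\{\pi_n\}$ *regular* if, for some $K$,
$$|\ln(\pi_{n+1}/\pi_n)|\le K\alpha_n\qquad(n\in\mathbb N).$$
Products and real powers of regular sequences are regular. If $\inf n\alpha_n>0$, every power of $n$ is regular.

Let $I(n)=\{n,\dots,m\}$, where $m$ is the least index with $\sum_{i=n}^m\alpha_i\ge1$. For a regular sequence,
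$$\Lambda^{-1}\le\pi_i/\pi_n\le\Lambda\qquad(i\in I(n)),\qquad\Lambda=\exp K.\tag{2.6}$$

**Lemma 2.6.** *If $\delta\ge0$ and $r_{i+1}\ge(1-\alpha_i)r_i+\delta\alpha_i$ for all $i\in I(n)$, then $\delta\le4\sup_{i\ge n}|r_i|$.*

*Proof.* Sum the inequalities over $I(n)$ and use $1\le\sum_{i\in I(n)}\alpha_i\le2$. □

## 3. Main results

In this section, we first prove the convergence theorem and then show that its step size conditions are sharp.

**Theorem 3.1.** *Let $H$ be a Hilbert space and $F$ a smooth, strictly convex and reflexive Banach space. Let $A,B,T,f$ be as in Section 2 and let $\mu>0$. For $x_1\in H$, define*
$$x_{n+1}=\alpha_n(f(x_n)+e_n)+\beta_nx_n+\gamma_nJ_{\lambda_n}\big(I-\lambda_nT^*J_F(I-Q_{\mu_n})T\big)x_n,\tag{3.1}$$
*where $e_n\to0$, $\alpha_n,\gamma_n\in(0,1)$, $\beta_n=1-\alpha_n-\gamma_n\ge0$, $\lambda_n>0$ and $\mu_n\ge k>0$. For some fixed $\kappa>1$, put*
$$\theta_n=\frac{\alpha_n}{\gamma_n\lambda_n},\qquad t_n=\frac{\kappa\lambda_n\|T\|^2}{2-\gamma_n},$$
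*and assume the following.*

**(C1)** *Condition (1.4) holds, $\theta_n\to0$ and $\limsup t_n<2$.*

**(C2)** *At least one of these holds:* (a) *$\theta_n=o(\lambda_n)$;* (b) *$A=\partial\varphi$ for a proper lower semicontinuous convex function $\varphi$;* (c) *$\mu_n=\mu$ for all $n$ and $\{\theta_n\}$ is regular.*

**(C3)** *Either $\Omega\ne\varnothing$, or $\omega_F(t_n)+|\mu_n-\mu|=o(\theta_n)$.*

*Then $\{x_n\}$ is bounded if and only if $\Omega_\mu\ne\varnothing$. In that case $\{x_n\}$ converges strongly to the unique point $z_0=P_{\Omega_\mu}f(z_0)$, and the residuals $w_n=Tx_n-Q_{\mu_n}Tx_n$ satisfy $w_n\rightharpoonup v$ and $\|w_n\|\to\|v\|$, where $v$ is the gap vector.*

*Proof.* By (C1), $\{\lambda_n\}$ is bounded. Put $\nu=2(1-\alpha)$. Discarding finitely many terms, we assume $\sup t_n<2$ and $\nu\alpha_n\le1$. Put
$$z_n=J_{\lambda_n}(x_n-\lambda_nT^*Jw_n),\qquad y_n=Q_{\mu_n}Tx_n,$$
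$$\xi_n=x_n-z_n,\qquad u_n=f(x_n)+e_n-x_n.$$
Then
$$x_{n+1}=x_n-\gamma_n\xi_n+\alpha_nu_n,\qquad a_n:=\xi_n/\lambda_n-T^*Jw_n\in Az_n.$$

**Step 1: a basic inequality.** Let $p^*\in(A+G_\mu)p$. Put
$$v_p=W_\mu p,\quad y_p=Q_\mu Tp,\quad a_p=p^*-T^*Jv_p\in Ap,\quad\eta_n=T^*(Jw_n-Jv_p).$$
Since $\xi_n=\lambda_n(a_n-a_p+\eta_n+p^*)$, we have
$$\langle\xi_n,x_n-p\rangle=\|\xi_n\|^2+\lambda_n\langle a_n-a_p,z_n-p\rangle+\lambda_n\langle\eta_n+p^*,x_n-p-\xi_n\rangle.$$
Expanding the square, we obtain
$$\begin{aligned}\|x_{n+1}-p\|^2={}&\|x_n-p\|^2+2\alpha_n\langle u_n-p^*/\theta_n,x_n-p\rangle+\alpha_n^2\|u_n\|^2\\&-2\gamma_n\lambda_n\big[\langle a_n-a_p,z_n-p\rangle+\langle\eta_n,x_n-p\rangle\big]\\&+\gamma_n\big[2\langle\lambda_n\eta_n+\lambda_np^*-\alpha_nu_n,\xi_n\rangle-(2-\gamma_n)\|\xi_n\|^2\big].\end{aligned}\tag{3.2}$$
By monotonicity of $B$, the number $m_n=\langle y_n-y_p,Jw_n/\mu_n-Jv_p/\mu\rangle$ is nonnegative. Moreover,
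$$\langle\eta_n,x_n-p\rangle=D(w_n,v_p)+\mu_nm_n+(\mu_n/\mu-1)\langle y_n-y_p,Jv_p\rangle.\tag{3.3}$$

Choose $\varepsilon\in(0,\frac12)$ with $\kappa(1-\varepsilon)(1-2\varepsilon)\ge1$. By Young's inequality, the last bracket in (3.2) is at most
$$\frac{\lambda_n^2\|\eta_n\|^2}{2-\gamma_n-2\varepsilon}+\frac2\varepsilon\big(\lambda_n^2\|p^*\|^2+\alpha_n^2\|u_n\|^2\big)-\varepsilon\|\xi_n\|^2.$$
Since $2-\gamma_n-2\varepsilon\ge(2-\gamma_n)(1-2\varepsilon)$, Lemma 2.4(1) gives
$$\frac{\lambda_n\|\eta_n\|^2}{2-\gamma_n-2\varepsilon}\le(1-\varepsilon)t_n\|Jw_n-Jv_p\|^2\le2(1-\varepsilon)D(w_n,v_p)+\|v_p\|^2\omega_F(t_n).$$
Since $f$ is a contraction,
$$2\langle u_n,x_n-p\rangle\le-\nu\|x_n-p\|^2+2\langle f(p)-p+e_n,x_n-p\rangle.$$
Substituting these estimates in (3.2), we get
$$\begin{aligned}\|x_{n+1}-p\|^2\le{}&(1-\nu\alpha_n)\|x_n-p\|^2\\&+\alpha_n\Big[2\big\langle f(p)-p-p^*/\theta_n,\,x_n-p\big\rangle-S_n/\theta_n+R_n\Big].\end{aligned}\tag{3.4}$$
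Here
$$S_n=2\langle a_n-a_p,z_n-p\rangle+2\mu_nm_n+2\varepsilon D(w_n,v_p)+\varepsilon\|\xi_n\|^2/\lambda_n$$
is a sum of four nonnegative terms, and
$$\begin{aligned}R_n={}&2\|e_n\|\|x_n-p\|+\tfrac3\varepsilon\alpha_n\|u_n\|^2\\&+\theta_n^{-1}\Big[\tfrac2\varepsilon\lambda_n\|p^*\|^2+\|v_p\|^2\omega_F(t_n)+2|\mu_n/\mu-1|\,\|v_p\|\|y_n-y_p\|\Big].\end{aligned}$$

**Step 2: boundedness.** In Steps 2 and 3 we assume $\Omega_\mu\ne\varnothing$. This set is closed and convex, so the contraction $P_{\Omega_\mu}f$ has a unique fixed point $z_0$. Take $p=z_0$ and $p^*=0$, so that $v_p=v$, and put $\Gamma_n=\|x_n-z_0\|^2$.

If $v=0$, the bracket in $R_n$ vanishes. If $v\ne0$, then $\Omega=\varnothing$ and the second alternative in (C3) holds. In that case $\mu_n\to\mu$, and $\|y_n-y_p\|=O(1+\sqrt{\Gamma_n})$ by Lemma 2.5(1). In both cases
$$R_n=o(1)(1+\Gamma_n).\tag{3.5}$$
Hence (3.4) gives $\Gamma_{n+1}\le(1-\nu\alpha_n/2)\Gamma_n+C\alpha_n$ for a constant $C$ and all large $n$. By induction, $\{x_n\}$ is bounded. So is $\{w_n\}$, by Lemma 2.5(1), where we take $y=Tz_0$ and $y^*=0$ if $v=0$.

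**Step 3: convergence.** We distinguish two cases.

*Case 1: (a) or (b) holds.* Keep $p=z_0$, so that $a_p=-T^*Jv$, and put
$$\ell_n=2\langle f(z_0)-z_0,x_n-z_0\rangle-S_n/\theta_n.$$
By (3.4), (3.5) and Lemma 2.2, it suffices to show $\limsup\ell_n\le0$.

Suppose that $\ell_n\ge\delta>0$ along a subsequence. We may assume that $x_n\rightharpoonup\bar x$ along it, and we take all limits in this case along it. Then $S_n=O(\theta_n)\to0$. Consequently $\xi_n\to0$, $z_n\rightharpoonup\bar x$, $m_n\to0$ and $\langle a_n-a_p,z_n-z_0\rangle\to0$. By Lemma 2.3(1), $w_n\rightharpoonup v$ and $Jw_n\rightharpoonup Jv$.

It follows that $y_n\rightharpoonup T\bar x-v$ and $Jw_n/\mu_n\rightharpoonup Jv/\mu$. For the latter we use $\mu_n\ge k$ if $v=0$, and $\mu_n\to\mu$ otherwise. Lemma 2.3(2) gives $Jv/\mu\in B(T\bar x-v)$, that is, $W_\mu\bar x=v$.

We next show that $a_p\in A\bar x$. Under (a), $\|\xi_n/\lambda_n\|^2=O(\theta_n/\lambda_n)\to0$. Thus $a_n\rightharpoonup a_p$ and Lemma 2.3(2) applies. Under (b), the inequality $\varphi(z_n)\le\varphi(z_0)+\langle a_n,z_n-z_0\rangle$ gives in the limit
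$$\varphi(\bar x)\le\varphi(z_0)+\langle a_p,\bar x-z_0\rangle.$$
Since $z_0$ minimizes $\varphi-\langle a_p,\cdot\rangle$, so does $\bar x$, and again $a_p\in A\bar x$.

Therefore $\bar x\in\Omega_\mu$, and $\delta\le2\langle f(z_0)-z_0,\bar x-z_0\rangle\le0$. This contradiction proves $x_n\to z_0$.

*Case 2: (c) holds.* Let $K$ be a regularity constant for $\{\theta_n\}$, put $u=f(z_0)$, and fix $\delta\in(0,1)$. Let $n_1=1$, and let $n_{j+1}$ be the least index with $\sum_{n_j\le n<n_{j+1}}\alpha_n\ge\delta$. On the block $n_j\le n<n_{j+1}$ we have $|\ln(\theta_{n_j}/\theta_n)|\le K\delta$. Put
$$p_j=\big(I+\theta_{n_j}^{-1}(A+G_\mu)\big)^{-1}u,\qquad p_j^*=\theta_{n_j}(u-p_j)\in(A+G_\mu)p_j.$$
By Lemma 2.1(4), $p_j\to z_0$. On the $j$th block we use (3.4) with $(p,p^*)=(p_j,p_j^*)$.

With this choice $R_n\to0$. Indeed, $\mu_n=\mu$ and $\|p_j^*\|^2=O(\theta_n^2)$. If $v\ne0$, then $\|v_{p_j}\|^2\omega_F(t_n)=o(\theta_n)$ by (C3) and Lemma 2.5(1). If $v=0$, the same holds because $\omega_F(t_n)$ is bounded and, by Lemma 2.5(2),
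$$\|v_{p_j}\|^2\le\langle p_j-z_0,p_j^*\rangle=o(\theta_{n_j}).$$
Furthermore,
$$\|f(p_j)-p_j-p_j^*/\theta_n\|\le\alpha\|p_j-z_0\|+(\exp(K\delta)-1)\|u-p_j\|.$$
So there is a constant $C$, independent of $\delta$, such that on all sufficiently late blocks
$$\|x_{n+1}-p_j\|^2-C\delta\le(1-\nu\alpha_n)\big(\|x_n-p_j\|^2-C\delta\big).$$

Put $s_j=\max\{0,\|x_{n_j}-p_j\|^2-C\delta\}$. Iterating over a block and using $p_{j+1}-p_j\to0$, we obtain $s_{j+1}\le\exp(-\nu\delta)s_j+o(1)$. Hence $s_j\to0$. Since $\|x_n-p_j\|^2\le C\delta+s_j$ on each late block, $\limsup\Gamma_n\le C\delta$. Letting $\delta\to0$ proves $x_n\to z_0$.

In either case, (3.3) with $p=z_0$ now gives $D(w_n,v)\to0$. Lemma 2.3(1) yields the assertions on $\{w_n\}$.

**Step 4: the converse.** Suppose that $\{x_n\}$ is bounded and $\Omega_\mu=\varnothing$. Then the second alternative in (C3) holds, so $\{\mu_n\}$ and $\{w_n\}$ are bounded. For a fixed $a'\in Ap$ we have $p=J_{\lambda_n}(p+\lambda_na')$, so nonexpansiveness shows that $\{z_n\}$ is bounded.

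Let $U$ be a closed ball about $0$ of radius greater than $\sup_n\max\{\|x_n\|,\|z_n\|\}$. By Lemma 2.1(2), $A'=A+N_U$ is maximal monotone, and it is a subdifferential if $A$ is. Since $a_n\in A'z_n$, replacing $A$ by $A'$ does not change $\{x_n\}$.

By Lemmas 2.5(2) and 2.1(3), $A'+G_\mu$ has a zero. Steps 2 and 3 show that $\{x_n\}$ converges to such a zero. The limit is interior to $U$, so it belongs to $\Omega_\mu$, a contradiction. □

**Remark 3.2.** The hypotheses of Theorem 1.1 imply (C1) for $\kappa$ close to $1$, (C2)(a) and (C3). So Theorem 1.1 is a special case, and it needs no uniform convexity. Taking $f\equiv u$ and $e_n=u_n-u$ for a sequence of anchors $u_n\to u$ recovers the theorem of [1].

The alternatives (a) and (b) correspond to the two scales in [21], and (c) is a slow variation condition of the kind used in [3, 6]. The gain from the factor $2-\gamma_n$ is known for relaxed forward-backward splitting in Hilbert spaces [12].

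**Corollary 3.3.** *In (3.1), let $\mu_n=\mu$ and $\inf\gamma_n>0$. Assume (1.4), (C2) and*
$$\alpha_n=o(\lambda_n),\qquad\lambda_n\,\rho_F(\sqrt{\alpha_n})=o(\alpha_n).\tag{3.6}$$
*Then the conclusions of Theorem 3.1 hold, whatever the value of $\|T\|$ and whether or not $\Omega$ is empty.*

*Proof.* Put $\varepsilon_n=\lambda_n\rho_F(\sqrt{\alpha_n})/\alpha_n$, so that $\varepsilon_n\to0$. By (2.3), $\lambda_n\to0$, and (C1) holds with $\kappa=2$. For large $n$, Lemma 2.4(3) applies with $t=t_n$ and $h=\sqrt{\alpha_n}$. It gives $\omega_F(t_n)/\theta_n=O(\varepsilon_n^2)$, which proves (C3). □

By a *problem in $F$* we mean a choice of $H,A,B,T,f,\mu,x_1$ with range space $F$ and $\Omega_\mu\neq\varnothing$. We say that parameters $\alpha_n,\gamma_n,\lambda_n$, with $\alpha_n+\gamma_n\le1$, *solve* it if (3.1) with $\mu_n=\mu$ and $e_n=0$ converges strongly to $z_0=P_{\Omega_\mu}f(z_0)$. We shall repeatedly use that
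$$B=N_{\{-y\}}\quad\Longrightarrow\quad G_\mu x=T^*J(y+Tx).\tag{3.7}$$

**Theorem 3.4.** *Let $F\ne\{0\}$ be smooth, strictly convex and reflexive, and let $b>0$. The following are equivalent.*

(i) *$bL_F\le2$.*

(ii) *Every problem in $F$ is solved by all parameters that satisfy (1.4) and, for some $a,c,d$, (1.3).*

*In particular, (ii) holds for every $b<2$ if and only if $F$ is a Hilbert space.*

*Proof.* Assume (i) and choose $1<\kappa<2-d$. Then $\sup t_n<b\le2/L_F\le2$, so $\omega_F(t_n)=0$ by Lemma 2.4(2). Theorem 3.1 applies with (C2)(a).

Assume $bL_F>2$. By the definition of $L_F$, there are $y\in F$, a unit vector $e$ and $h>0$ such that the continuous function $g(s)=\langle e,J(y+se)\rangle$ satisfies $b(g(h)-g(-h))>4h$. Put $m=(g(h)+g(-h))/2$ and take
$$H=\mathbb R,\quad Ts=se,\quad A=N_{[-h,h]}-m,\quad B=N_{\{-y\}},\quad f=0,\quad\lambda_n=b.$$
Since $g$ takes the value $m$ in $(-h,h)$, we have $\Omega_\mu\ne\varnothing$. Also
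$$z_n=P_{[-h,h]}\big(x_n-b(g(x_n)-m)\big).$$
By continuity, there is $\delta\in(0,1)$ such that $z_n=-h\operatorname{sgn}x_n$ whenever $(1-\delta)h\le|x_n|\le h$. Take $\gamma_n=1-\delta/2$, $\alpha_n=\delta/(2n+2)$ and $x_1=h$. By induction, $x_n$ alternates in sign and $(1-\delta)h\le|x_n|\le h$. So (ii) fails.

Finally, (i) holds for all $b<2$ exactly when $L_F=1$. This is true in a Hilbert space. Conversely, if $L_F=1$, then (2.5) gives
$$\|y+u\|^2+\|y-u\|^2\le2\|y\|^2+2\|u\|^2.$$
Applying this to $y+u$ and $y-u$ gives the reverse inequality. Thus the parallelogram law holds. □

When $L_F=\infty$, steps as in (1.3) are therefore unsafe for every $b$. The next theorem identifies the correct vanishing steps. In its counterexamples, a small oscillation produces a drift along the solution set which the viscosity term cannot undo. A related effect is known for gradient descent at the edge of stability [2].

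**Theorem 3.5.** *Let $F$ be uniformly smooth. Let $\gamma_n=\gamma\in(0,1)$, let $\alpha_n\in(0,1-\gamma]$ satisfy (1.4), and let $\{\lambda_n\}$ be nonincreasing with limit $0$. Assume that $\{\alpha_n\}$ and $\{\lambda_n\}$ are regular. The following are equivalent.*

(i) *Condition (3.6) holds.*

(ii) *The parameters solve every problem in every smooth, strictly convex and reflexive space $E$ with $\rho_E(s)=O(\rho_F(s))$ as $s\to0$.*

(iii) *The parameters solve every problem in every uniformly convex space $E$ isomorphic to $\ell^2$ with $\rho_E(s)=O(\rho_F(s))$ as $s\to0$.*

*If $F$ is an $L^q$ space with $1<q<2$ and $\dim F\ge2$, these are also equivalent to:*

(iv) *The parameters solve every problem in $F$.*

*Proof.* Corollary 3.3 with (C2)(c) gives (i)⇒(ii). Clearly (ii) implies (iii) and, for $L^q$, (iv). For the converses, let $\Lambda$ satisfy (2.6) for both $\{\alpha_n\}$ and $\{\lambda_n\}$.

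**Step 1: each of (iii) and (iv) implies $\alpha_n=o(\lambda_n)$.** We adapt the scalar example of [21, Example 5.3]. In any range space, take $H=\mathbb R$, $A=I$, $B=0$, $f\equiv1$ and any $T\ne0$. For (iii), the space $\ell^2$ is allowed by (2.3). Then $z_0=0$, so $x_n\to0$, and
$$x_{i+1}\ge(1-\alpha_i)x_i+\alpha_i\big(1-|x_i|\lambda_i/\alpha_i\big).$$
Suppose that $\lambda_n/\alpha_n$ is bounded along a subsequence. By (2.6), the last factor is at least $\frac12$ on $I(n)$ for all large $n$ in that subsequence. This contradicts Lemma 2.6.

**Step 2: construction of a space.** Suppose that the second condition in (3.6) fails. In Steps 2 and 3 we disprove (iii). Write $\rho=\rho_F$. There are $\delta>0$ and indices $N_j\to\infty$ such that
$$h_j=\sqrt{\alpha_{N_j}}\quad\text{and}\quad d_j=\rho(h_j)/h_j\qquad\text{satisfy}\qquad\lambda_{N_j}d_j\ge\delta h_j.\tag{3.8}$$
Uniform smoothness gives $d_j\to0$, and $\lambda_n\to0$ gives $d_j/h_j\to\infty$. Passing to a subsequence, we assume
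$$d_1\le\tfrac12,\qquad d_{j+1}\le d_j/2,\qquad d_{j+1}/h_{j+1}\ge2d_j/h_j.\tag{3.9}$$
In particular, $\sum d_j\le1$ and $h_{j+1}\le h_j/4$.

Let $\psi_j$ be the even convex function with $\psi_j(0)=0$ and $\psi_j'(s)=d_j\min\{s/h_j,1\}$ for $s\ge0$. Denote the usual norm of $\ell^2$ by $|\cdot|$, and for $y=(y_0,y_1,\dots)\in\ell^2$ put
$$\Phi(y)=|y|^2+\sum_{j\ge1}\psi_j(y_j).$$
Let $E$ be $\ell^2$ with the norm whose unit ball is $\{\Phi\le1\}$. From $|y|^2\le\Phi(y)\le|y|^2+|y|$ and convexity,
$$|y|\le\|y\|_E\le2|y|,\qquad\|y\|_E\le\max\{1,\Phi(y)\}.$$
For $x,y$ in the unit ball, $\Phi(\frac{x+y}2)\le1-\frac14|x-y|^2$. Since $\Phi$ is $5$-Lipschitz on $\{|y|\le2\}$, it follows that $\|\frac{x+y}2\|_E\le(1+|x-y|^2/20)^{-1}$. Thus $E$ is uniformly convex.

We now estimate $\rho_E$. Each $\psi_j'$ is $(d_j/h_j)$-Lipschitz and bounded by $d_j$. For $|y|\le s\le2$, we get from (3.9), (2.2) and (2.3) that
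$$\begin{aligned}0\le\Phi(x+y)-\Phi(x)-\langle y,\nabla\Phi(x)\rangle&\le s^2+s^2\sum_{h_j\ge s}\frac{d_j}{h_j}+2s\sum_{h_j<s}d_j\\&\le(4C_0+2C_0+4)\rho(s)=:C_1\rho(s).\end{aligned}\tag{3.10}$$
Here each sum is at most twice its largest term.

Let $\|x\|_E=1$. Then $1\le\langle x,\nabla\Phi(x)\rangle\le3$, and $x^*=\nabla\Phi(x)/\langle x,\nabla\Phi(x)\rangle$ is a norming functional for $x$. For $\|y\|_E=s\le\frac12$, put $r=\langle y,x^*\rangle$ and $y'=(y-rx)/(1+r)$. Then $\langle y',x^*\rangle=0$ and $|y'|\le4s$. By (3.10),
$$\|x+y\|_E=(1+r)\|x+y'\|_E\le1+r+2C_1\rho(4s).$$
Adding the same estimate for $-y$ gives $\rho_E(s)\le2C_1\rho(4s)\le32C_0C_1\rho(s)$. So $E$ is a space as in (iii). In particular, it is smooth and $J_Ex=x^*$.

If $y_0=1$, then $N=\|y\|_E\ge1$, and
$$(J_Ey)_j\operatorname{sgn}y_j\ge\tfrac13N\psi_j'(|y_j|/N)=\tfrac13d_j\min\{|y_j|/h_j,N\}.$$
Consequently, for $j\ge1$,
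$$(J_Ey)_j\operatorname{sgn}y_j\ge d_j/3\qquad\text{whenever }y_0=1\text{ and }|y_j|\ge h_j.\tag{3.11}$$

**Step 3: a split feasibility problem in $E$ which is not solved.** Let $H=\ell^2(\mathbb R^2)$, with elements $x=((s^j,r^j))_{j\ge1}$. Put $\tau=\max\{\gamma^{-3},15\Lambda/\delta\}$ and
$$Tx=(0,\tau s^1,\tau s^2,\dots),\qquad C_j=\{(s,r):0\le r\le\gamma,\ |s|\le h_j(1+r)\}.$$
Let $C$ be the set of $x\in H$ whose $j$th pair lies in $C_j$ for every $j$. With $v=(1,0,0,\dots)$, take
$$A=N_C,\qquad B=N_{\{-v\}},\qquad f=0,\qquad x_1=((\gamma h_j,0))_{j\ge1}.$$
By (3.7), $G_\mu0=0$. As $0\in C$, we have $z_0=0$. The resolvent of $A$ is $P_C$, which acts on each pair separately.

Fix $j$, and write $h=h_j$, $M=\max I(N_j)$, and $(s_n,r_n)$ for the $j$th pair of $x_n$. We claim that, for $n\le M+1$,
$$\gamma^3h\le|s_n|\le\gamma(1+\gamma)h,\qquad0\le r_n\le\gamma.\tag{3.12}$$
This holds for $n=1$. Assume it for some $n\le M$. Then $\tau|s_n|\ge h$ and $\lambda_n\ge\lambda_{N_j}/\Lambda$. The $j$th pair of $x_n-\lambda_nG_\mu x_n$ has the form $(s',r_n)$, and by (3.8) and (3.11),
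$$(s_n-s')\operatorname{sgn}s_n\ge\lambda_n\tau d_j/3\ge5h.$$
Hence $s'$ and $s_n$ have opposite signs and $|s'|\ge3h$.

The projection of $(s',r_n)$ onto $C_j$ is therefore $(h(1+\hat r)\operatorname{sgn}s',\hat r)$, where $\hat r$ minimizes
$$\tfrac12\big(|s'|-h(1+r)\big)^2+\tfrac12(r-r_n)^2\qquad(0\le r\le\gamma).$$
The derivative of this function is at most $r-r_n-h^2$. So $\hat r\ge\min\{\gamma,r_n+h^2\}$. Now
$$s_{n+1}\operatorname{sgn}s'=\gamma h(1+\hat r)-\beta_n|s_n|,\qquad r_{n+1}=\beta_nr_n+\gamma\hat r.$$
The first quantity lies between $\gamma h-(1-\gamma)\gamma(1+\gamma)h=\gamma^3h$ and $\gamma(1+\gamma)h$, and the second lies in $[0,\gamma]$. This proves (3.12), and also
$$r_{n+1}\ge(1-\alpha_n)r_n+\gamma\min\{\gamma-r_n,h^2\}\qquad(n\le M).$$

Suppose that $x_n\to0$. For large $j$ and $n\in I(N_j)$, the last minimum equals $h_j^2=\alpha_{N_j}\ge\alpha_n/\Lambda$. Lemma 2.6 gives $\gamma/\Lambda\le4\sup_{n\ge N_j}\|x_n\|$ for all large $j$, a contradiction. Together with Step 1, this proves (iii)⇒(i).

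**Step 4: (iv) implies (i).** Let $v,e\in L^q$ be unit vectors with disjoint supports. Take $H=\mathbb R^2$, $T(s,r)=se$, $B=N_{\{-v\}}$ and $f=0$. By (3.7),
$$G_\mu(s,r)=(g(s),0),\qquad g(s)=(1+|s|^q)^{2/q-1}|s|^{q-1}\operatorname{sgn}s.$$
Choose $m$ with $\max_{0\le\sigma\le1}(\sigma^{q-1}-\sigma)<m<1$. Put $c_1=(1-m^{2-q})/2$ and $\eta=c_1(\gamma/3)^{q-1}$. Let $A=\partial\varphi$, where
$$\varphi(s,r)=\frac\eta q|s|^q(1+r)^{1-q}\quad\text{if }r\ge-\tfrac12,$$
and $\varphi=+\infty$ otherwise. This function is lower semicontinuous, and it is convex because it is a perspective of a convex function. Again $z_0=0$.

Write $x_n=(s_n,r_n)$ and $z_n=(\zeta_n,\hat r_n)$, and take $r_1=0$. Since $\varphi$ is nonincreasing in $r$, induction gives $\hat r_n\ge r_n\ge0$. The resolvent equations are
$$\zeta_n+\lambda_n\eta(1+\hat r_n)^{1-q}|\zeta_n|^{q-1}\operatorname{sgn}\zeta_n=s_n-\lambda_ng(s_n),\tag{3.13}$$
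$$\hat r_n=r_n+\lambda_n\eta(1-1/q)(1+\hat r_n)^{-q}|\zeta_n|^q.\tag{3.14}$$

In this step put $h_n=(\gamma\lambda_n)^{1/(2-q)}$ and $\sigma_n=|s_n|/h_n$. Suppose that $0<\sigma_n\le m$. Then $\lambda_n|s_n|^{q-2}>1$. So (3.13) gives $\zeta_n=-\chi s_n$ with $\chi>0$, and
$$\gamma(\chi+1)=\sigma_n^{q-2}\big[(1+|s_n|^q)^{2/q-1}-\eta(1+\hat r_n)^{1-q}\chi^{q-1}\big],$$
$$-s_{n+1}/s_n=\gamma(\chi+1)-1+\alpha_n.$$
If $\chi\ge3/\gamma$, the last ratio is at least $2$. Otherwise $\eta\chi^{q-1}\le c_1$, and the ratio is at least $(1-c_1)\sigma_n^{q-2}-1\ge c_1\sigma_n^{q-2}$. As $h_{n+1}\le h_n$, we conclude that
$$\min\{2\sigma_n,c_1\sigma_n^{q-1}\}\le\sigma_{n+1}\le\frac{h_n}{h_{n+1}}\big[(1+h_n^q)^{2/q-1}\sigma_n^{q-1}-(1-\alpha_n)\sigma_n\big].\tag{3.15}$$

Regularity gives $h_n/h_{n+1}\to1$. So the upper bound in (3.15), as a function of $\sigma\in[0,1]$, converges uniformly to $\sigma^{q-1}-\sigma$. It is therefore at most $m$ for all $n\ge N$, for some $N$. For each fixed $n$ it tends to $0$ with $\sigma$.

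Hence a sufficiently small $s_1>0$ ensures $0<\sigma_n\le m$ for $n\le N$, and then for all $n$. The lower bound in (3.15) now gives, by induction,
$$\sigma_n\ge\sigma_*:=\min\{\sigma_1,c_1^{1/(2-q)}\}>0.$$
Since $|s_{n+1}|=\gamma|\zeta_n|-\beta_n|s_n|$, we get $|\zeta_n|\ge\sigma_*h_{n+1}$.

By (iv), $x_n\to0$, and thus $\hat r_n\le r_{n+1}/\gamma\to0$. From (3.14) and $\gamma\lambda_n=h_n^{2-q}$, there is $c_2>0$ such that
$$r_{n+1}\ge(1-\alpha_n)r_n+c_2h_n^2$$
for all large $n$. The sequence $h_n^2/\alpha_n$ is regular, so (2.6) and Lemma 2.6 give
$$h_n^2/\alpha_n=O\Big(\sup_{i\ge n}r_i\Big)\to0.$$
This means $\lambda_n=o(\alpha_n^{1-q/2})$. Since $\rho_F(s)\le s^q/q$, this and Step 1 yield (3.6). □

## 4. Examples

In this section, we illustrate the results in $L^q$ spaces. All values are exact.

**Example 4.1.** Let $A=N_C$ and $B=N_{C'}$ for nonempty closed convex sets $C\subset H$ and $C'\subset F$. Then $G_\mu$ is the Gâteaux derivative of $\frac12\operatorname{dist}(Tx,C')^2$. Hence $\Omega_\mu$ is the set of minimizers of $\operatorname{dist}(Tx,C')$ over $C$.

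For instance, let $C=H=\mathbb R$, $F=(\mathbb R^3,\|\cdot\|_q)$, $Tx=(x,x,x)$ and $C'=\{(0,0,1)\}$. Then $\Omega=\varnothing$, so Theorem 1.1 does not apply. Minimizing $2|x|^q+|1-x|^q$ gives
$$\Omega_\mu=\big\{(1+2^{1/(q-1)})^{-1}\big\}.$$
Choose
$$\alpha_n=\frac1{2n+1},\qquad\beta_n=\gamma_n=\frac n{2n+1},\qquad\lambda_n=n^{-2/3},\qquad\mu_n=\mu.$$
Then $\theta_n=n^{-1/3}$ is regular, and (3.6) holds in every space because $\rho_F(s)\le s$. For $q=3/2$, Corollary 3.3 gives $x_n\to\frac15$ and $w_n\to(\frac15,\frac15,-\frac45)$. The nonzero limit of the residuals reveals the inconsistency.

**Example 4.2.** Let $F$ be an $L^q$ space of dimension at least two. If $1<q<2$, the function $g$ in Step 4 of the last proof has $g(s)/s\to\infty$ as $s\to0$. So $L_F=\infty$.

If $q\ge2$, the inequality $\|y+u\|^2+\|y-u\|^2\le2\|y\|^2+2(q-1)\|u\|^2$ of [4] shows that $s\mapsto\|y+su\|^2-(q-1)s^2\|u\|^2$ is concave. Thus $L_F\le q-1$. Expanding at $s=0$ with $y=v+e$ and $u=v-e$, for disjoint unit vectors $v,e$, gives equality.

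Table 1 lists the exact ranges in which every problem in $F$ is solved. Its last column refers to $\gamma_n=\frac12$, $\alpha_n=\frac14n^{-r}$ and $\lambda_n=n^{-s}$, with $0<r\le1$ and $s>0$. For $q\ge2$, that entry follows from Corollary 3.3 and Step 1 of the proof of Theorem 3.5.

| Range space | Steps as in (1.3) | Vanishing steps |
|---|---|---|
| $L^q$, $1<q<2$ | no $b>0$ | $(1-q/2)\,r<s<r$ |
| $L^2$ | $b\le2$ | $s<r$ |
| $L^q$, $2<q<\infty$ | $b\le2/(q-1)$ | $s<r$ |

Table 1. Exact step size ranges for possibly inconsistent problems.
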